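# The limits of inference after discretizing two-way unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering units and dates on their averages is known to deliver $\sqrt{NT}$ inference in linear panels with nonseparable two-way heterogeneity, under restrictions on the shape of the panel and on the latent dimensions. This paper determines how far these restrictions can be relaxed. We assume bounded fixed effects, twice differentiable heterogeneity, independent errors, and averages that reveal the effects through a Lipschitz map. We give a necessary and sufficient condition for some estimator to be uniformly asymptotically normal with the oracle variance. The boundary is attained by adding cluster-specific slopes on the averages to the cross-fitted grouped fixed effects regression. When the averages concentrate at sub-Gaussian rates and $N\ge T$ are polynomially related, the condition is $N=o(T^7)$ for a scalar time effect and $N=o(T^3)$ for a bivariate one. If in addition $N\asymp T$, it holds exactly when one latent dimension, or the number of observed variables, is at most three.

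## 1 Introduction

Empirical researchers often control for time-varying unobserved heterogeneity by replacing it with estimated types (Bonhomme and Manresa, 2015; Bonhomme et al., 2022). Beyhum and Mugnier (2025, henceforth BM) showed that this device can support standard inference even when the heterogeneity is continuous. Their guarantee restricts both the shape of the panel and the dimension of the heterogeneity. A researcher whose data violate these restrictions cannot tell whether the obstacle lies in the proof, in the estimator, or in the model.

This paper separates the three. For units $i=1,\dots,N$ and dates $t=1,\dots,T$, BM's model is

$$
y_{it}=x_{it}^\top\beta+f(\alpha_i,\gamma_t)+v_{it},\qquad x_{itk}=h_k(\alpha_i,\gamma_t)+u_{itk},\quad k=1,\dots,K. \tag{1}
$$

The effects $\alpha_i\in\mathbb R^{K_\alpha}$ and $\gamma_t\in\mathbb R^{K_\gamma}$ are unobserved, the functions are unknown and twice differentiable, and the errors are independent. The key assumption is injectivity: unit and date averages of the data reveal the effects, up to squared errors $r_\alpha/T$ and $r_\gamma/N$. Under sub-Gaussian tails, $r_\alpha=\log N$ and $r_\gamma=\log T$. BM then obtain asymptotic normality if $\max(N,T)=o(\min(N,T)^3)$, up to logarithms. When $N\asymp T$, their primitive conditions also require $\max(K_\alpha,K_\gamma)\le3$.

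Our main result characterizes when such a theorem can hold uniformly over this model with bounded effects. Let $p_\alpha=\min(K_\alpha,K+1)$ and $q_\alpha=\min(K_\alpha-1,K+1)$, and define

$$
R_\alpha=\max\Big\{\frac{r_\alpha}{T},\,N^{-2/p_\alpha}\Big\},\qquad S_\alpha=\max\Big\{\frac{r_\alpha}{T},\,N^{-2/q_\alpha}\Big\},
$$

with $N^{-2/0}=0$. Define $p_\gamma,q_\gamma,R_\gamma,S_\gamma$ by interchanging units and dates, and set

$$
\Delta=\min\big\{R_\alpha^2+S_\alpha R_\gamma,\ \ R_\gamma^2+S_\gamma R_\alpha\big\}. \tag{2}
$$

We prove that an estimator with the oracle normal limit along every admissible sequence of data-generating processes (DGPs) exists **if and only if $\sqrt{NT}\,\Delta\to0$**. There is no logarithmic gap between the two directions. Sufficiency is established by a least-squares estimator. Necessity already holds with i.i.d. effects and Gaussian errors.

We also locate BM's own cross-fitted estimator relative to this boundary. Their conditions control $\max(R_\alpha,R_\gamma)^2$, and we show that controlling the product $R_\alpha R_\gamma$ suffices. This is optimal when $K_\alpha,K_\gamma\ge K+2$, but not in general. Take one regressor, scalar effects, logarithmic $r_\alpha,r_\gamma$, and $N=T^\kappa$ with $\kappa\ge1$. BM's theorem covers $\kappa<3$. Their estimator works for $\kappa<5$ and can fail for $\kappa>5$. Ours works for $\kappa<7$, and none works uniformly for $\kappa\ge7$. With a bivariate time effect, by contrast, the cubic threshold is a limit of the model.

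A first related literature provides sufficient conditions. Freeman and Weidner (2023) study the double-differencing step and the four-fold sample split that we use. Freeman and Kristensen (2026) and Chen and Freeman (2026) obtain $\sqrt{NT}$ normality from estimated eigenfunctions or singular vectors, under different assumptions. The former also explain why two-way smoothing reduces incidental parameter bias. Our use of averages as regressors is a local version of Pesaran (2006), and is related to the local principal components of Feng (2023). To our knowledge, no necessary condition was previously available for BM's model.

A second literature provides lower bounds. Zhu (2019) shows that weak factors can make inference costly with interactive fixed effects, although the $\sqrt{NT}$ rate survives; see also Armstrong et al. (2022). We show how large a weak factor can be hidden in model (1) despite injectivity, and we use many such factors to destroy the rate itself. The idea of disguising a rough mean as noise comes from Wang et al. (2008) and Robins et al. (2009). Our likelihood-ratio calculation adapts the second-moment method for spiked matrices (e.g., Perry et al., 2018).

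Section 2 defines the estimator. Section 3 states the assumptions and results, Section 4 works out leading cases, and Section 5 concludes. Proofs are in the Appendix.

## 2 Two-step estimation with cluster-specific slopes

### 2.1 Two-step estimation

Let $z_{it}=(x_{it}^\top,y_{it})^\top$, $h_{K+1}=f+\sum_k\beta_kh_k$, and $H=(h_1,\dots,h_{K+1})^\top$. Halving the units and the dates gives four folds $\mathcal N_d\times\mathcal T_d$, of sizes $N_d\times T_d$. For $(i,t)$ in fold $d$, let $a_i^d$ be the average of $z_{is}$ over $s\notin\mathcal T_d$, and let $b_t^d$ be the average of $z_{jt}$ over $j\notin\mathcal N_d$.

We use farthest-point clustering. It splits a finite set into at most $k$ parts whose largest diameter is at most twice the smallest achievable (Gonzalez, 1985). The only tuning parameter is a slowly diverging integer $\omega$ with $\omega^2\le\min(N,T)$.

**Step 1 (Nested clustering).** In each fold, split the points $a_i^d$ into at most $\omega$ *cells*. Then split each cell into at most $\lfloor N/\omega^2\rfloor$ *clusters*, and let $g_i$ be the cluster of unit $i$. Treat the points $b_t^d$ in the same way, with $T$ in place of $N$, to obtain clusters $c_t$.

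**Step 2 (Grouped intercepts and slopes).** Regress $y_{it}$ on $x_{it}$, pooling the folds and controlling for the fold-specific terms

$$
\nu_{g_i,t}+\lambda_{g_i,t}^\top a_i^d+\delta_{i,c_t}+\mu_{i,c_t}^\top b_t^d .
$$

Call the coefficient on $x_{it}$ $\widehat\beta^{\rm SL}$.

In matrix form, let $M_d^\alpha$ be the orthogonal projection that annihilates the unit-cluster indicators and their products with the coordinates of $a_i^d$. Define $M_d^\gamma$ similarly, and put $\Pi_dZ=M_d^\alpha ZM_d^\gamma$. With $Y_d$ and $X_{dk}$ the data matrices of fold $d$,

$$
\widehat\beta^{\rm SL}=\arg\min_b\sum_{d=1}^4\Big\|\Pi_d\Big(Y_d-\sum_{k=1}^Kb_kX_{dk}\Big)\Big\|^2, \tag{3}
$$

where matrix norms are Frobenius norms. BM's cross-fitted estimator $\widehat\beta^{\rm CF}$ also has the form (3). It uses $G$ unit and $C$ date clusters obtained by k-means, and no slopes.

### 2.2 Link with the boundary

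The following heuristic explains (2). With $o(N)$ clusters, units can be matched up to a squared distance of about $R_\alpha$. Matching is limited by the error in the averages and by the spacing of $N$ points in $p_\alpha$ dimensions. The dimension cannot exceed $K+1$, because the effects are a Lipschitz function of $K+1$ averages. Double differencing then leaves a bias of order $R_\alpha R_\gamma$.

The slopes remove the part of this bias that is linear in the averages. Curvature remains and contributes $R_\alpha^2$. Injectivity also permits the support of $\alpha_i$ to be a rough Lipschitz graph over $K_\alpha-1$ coordinates, with the last coordinate absent from the averages. No slope can remove that coordinate. On such a support, however, units are packed more tightly, so it varies between neighbors by only about $S_\alpha^{1/2}$. This contributes $S_\alpha R_\gamma$. Giving each cell its own budget of clusters exploits the tighter packing without knowing where it occurs.

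## 3 Asymptotic theory

### 3.1 Assumptions

Fix $K,K_\alpha,K_\gamma\ge1$, a sequence of sample sizes with $N,T\to\infty$, and sequences $r_\alpha\in[\log N,T]$ and $r_\gamma\in[\log T,N]$. The DGP may change with the sample size. Let $\mathcal F$ be generated by the fixed effects. A sequence of DGPs is *admissible* if the following assumptions hold for some constants $L\ge1$ and $\delta_0>0$.

**Assumption 1 (Heterogeneity).** We have $\alpha_i\in[-1,1]^{K_\alpha}$, $\gamma_t\in[-1,1]^{K_\gamma}$, and $\|\beta\|\le L$. On the product of these cubes, $H$ is twice continuously differentiable, and its partial derivatives of order at most two are bounded by $L$.

**Assumption 2 (Injectivity).** For each fold, there are $L$-Lipschitz maps $\varphi_d^\alpha:[-1,1]^{K_\alpha}\to\mathbb R^{K+1}$ and $\psi_d^\alpha:\mathbb R^{K+1}\to\mathbb R^{K_\alpha}$ such that $\alpha_i=\psi_d^\alpha(\varphi_d^\alpha(\alpha_i))$ for all $i\in\mathcal N_d$, and

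$$
\max_{i\in\mathcal N_d}\|a_i^d-\varphi_d^\alpha(\alpha_i)\|^2=O_P(r_\alpha/T).
$$

The same holds for $\gamma_t$ and $b_t^d$, with rate $r_\gamma/N$.

**Assumption 3 (Errors).** Given $\mathcal F$, all the $u_{it}$ and $v_{it}$ are mutually independent, have mean zero, and have $(2+\delta_0)$-th absolute moments bounded by $L$. For positive definite $\Sigma_U$ and $\Omega$,

$$
\frac1{NT}\sum_{i,t}u_{it}u_{it}^\top\overset{p}{\to}\Sigma_U,\qquad \frac1{NT}\sum_{i,t}\mathbb E[v_{it}^2u_{it}u_{it}^\top\mid\mathcal F]\overset{p}{\to}\Omega .
$$

These are BM's Assumptions 1–3 in uniform form, with bounded effects and with smoothness imposed on the whole cube. We call an estimator *valid* if, along every admissible sequence,

$$
\sqrt{NT}(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma_U^{-1}\Omega\Sigma_U^{-1}). \tag{4}
$$

### 3.2 Asymptotic results

Let $H_{dk}$ be the matrix of the $h_k(\alpha_i,\gamma_t)$ in fold $d$. The heterogeneity that survives the transformation is

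$$
\mathcal E=\frac1{NT}\sum_{d=1}^4\sum_{k=1}^{K+1}\|\Pi_dH_{dk}\|^2 .
$$

**Lemma 1.** *Along every admissible sequence, if $\omega\to\infty$, the projections defining $\widehat\beta^{\rm SL}$ satisfy $\mathcal E=O_P(\omega^8\Delta)$.*

**Theorem 1.** *If $\omega\to\infty$ and $\omega^8\sqrt{NT}\,\Delta\to0$, then $\widehat\beta^{\rm SL}$ is valid.*

When $\sqrt{NT}\,\Delta$ decays polynomially, any logarithmic $\omega$ qualifies. The estimator then needs no knowledge of $K_\alpha,K_\gamma,r_\alpha$, or $r_\gamma$. The next theorem is the converse, and it applies to every estimator.

**Theorem 2.** *Consider only admissible sequences with i.i.d. unit effects, independent i.i.d. time effects, i.i.d. Gaussian errors, and $\Sigma_U=\Omega=I_K$.*

*(i) If $\sqrt{NT}\,\Delta\not\to0$, there is no estimator and no probability law $\Lambda$ such that $\sqrt{NT}(\widehat\beta_1-\beta_1)\xrightarrow{d}\Lambda$ along all these sequences.*

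*(ii) Suppose that $\sqrt{NT}\min(R_\alpha,R_\gamma)^2\to\infty$, or that $\sqrt{NT}\,\Delta\to\infty$ and $\min(K_\alpha,K_\gamma)\ge2$. Then, for every estimator, $\sqrt{NT}(\widehat\beta_1-\beta_1)$ fails to be $O_P(1)$ along one of these sequences.*

**Corollary 1.** *A valid estimator exists if and only if $\sqrt{NT}\,\Delta\to0$.*

Part (i) also excludes any common limit with a larger variance or a non-Gaussian shape. Under the conditions of part (ii), the parametric rate itself is lost.

### 3.3 Theory for the estimator without slopes

Let $B_\alpha^d(G)$ and $B_\gamma^d(C)$ be the minimal mean squared k-means errors from clustering the unobserved $\alpha_i$ and $\gamma_t$ in fold $d$. As in BM, the k-means problems are solved exactly.

**Proposition 1.** *Let $G=o(N)$ and $C=o(T)$ be nonrandom.*

*(i) $\widehat\beta^{\rm CF}$ satisfies (4) along any admissible sequence such that, for all $d$,*

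$$
\sqrt{NT}\Big(\frac{r_\alpha}{T}+B_\alpha^d(G)\Big)\Big(\frac{r_\gamma}{N}+B_\gamma^d(C)\Big)\overset{p}{\to}0 .
$$

*In particular, it is valid with $G=\lceil N/\omega\rceil$ and $C=\lceil T/\omega\rceil$ if $\omega\to\infty$ and $\omega^4\sqrt{NT}R_\alpha R_\gamma\to0$.*

*(ii) Let $K=K_\alpha=K_\gamma=1$ and $N/T^5\to\infty$. Along some admissible sequence, $\sqrt{NT}(\widehat\beta^{\rm CF}-\beta)$ is not $O_P(1)$. This remains true if k-means is replaced by any rule that forms at most $G$ and $C$ clusters from the data outside the fold.*

Part (i) replaces BM's Assumptions 4(i) and 5 by a single product condition. Accurate clustering on one side can thus compensate for poor clustering on the other.[^1]

Since $S_\alpha\le R_\alpha$ and $S_\gamma\le R_\gamma$,

$$
R_\alpha\le R_\gamma\quad\Longrightarrow\quad \tfrac12(R_\alpha^2+S_\alpha R_\gamma)\le\Delta\le R_\alpha^2+S_\alpha R_\gamma\le2R_\alpha R_\gamma, \tag{5}
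$$

and symmetrically. If $K_\alpha,K_\gamma\ge K+2$, then $S=R$ on both sides and $\Delta\asymp R_\alpha R_\gamma$. A suitably tuned $\widehat\beta^{\rm CF}$ is then valid whenever any estimator is. Additional smoothness does not help in this case: Theorem 2(i) holds even if $H$ is restricted to polynomials of degree two (see the end of Appendix C).

[^1]: The proof of BM's Lemma 7 bounds a mean of squares by the square of the mean absolute value, which reverses Jensen's inequality. Under Assumption 1, the product bound in Appendix D implies the conclusion of that lemma, so their theorem stands.

### 3.4 On the injectivity assumption

Assumption 2 requires injectivity only on the support of the effects, and only up to an error. The examples behind Theorem 2 use this freedom. Part of the lower bound survives without it.

Call an admissible sequence with i.i.d. effects *exactly injective* if $\alpha\mapsto\mathbb E[H(\alpha,\gamma_1)]$ and $\gamma\mapsto\mathbb E[H(\alpha_1,\gamma)]$ are uniformly bi-Lipschitz on the entire cubes. Define

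$$
R^\circ=\min\Big\{\max\Big(\frac1{T\log N},N^{-2/K_\alpha}\Big),\ \max\Big(\frac1{N\log T},T^{-2/K_\gamma}\Big)\Big\}.
$$

**Proposition 2.** *Let $K_\alpha,K_\gamma\le K+1$, and restrict the sequences in Theorem 2 to be exactly injective. The conclusion of part (i) holds if $\sqrt{NT}(R^\circ)^2\not\to0$. The conclusion of part (ii) holds if $\sqrt{NT}(R^\circ)^2\to\infty$.*

## 4 Application to leading cases

**Corollary 2.** *Let $r_\alpha=\log N$ and $r_\gamma=\log T$, and let $T\le N\le T^{\bar\kappa}$ for some fixed $\bar\kappa$. In each of the following cases, a valid estimator exists if and only if the stated condition holds.*

*(i) If $K_\gamma=1$: $N=o(T^7)$.*

*(ii) If $K_\gamma=2$: $N=o(T^3)$.*

*(iii) If $K_\gamma\ge3$ and $K_\alpha\le2$: $N\log^2N=o(T^{1+4/p_\gamma})$.*

*(iv) If $N\asymp T$: $\min(K_\alpha,K_\gamma,K+1)\le3$.*

Cases (i) and (ii) place no restriction on $K_\alpha$. Case (iv) shows that BM's restriction on the larger latent dimension is needed only for the smaller one. With one or two regressors, it is not needed at all.

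By Proposition 2, when $K_\alpha,K_\gamma\le K+1$, the conditions in (i) and (iv) remain necessary under exact injectivity. So does the condition in (ii), up to logarithms. Table 1 compares the results.

**Table 1.** Thresholds for $\kappa$ when $N=T^\kappa$, $\kappa\ge1$, $K_\alpha\le2$, $K_\gamma\le K+1$, and $r_\alpha,r_\gamma$ are logarithmic.

| | $K_\gamma=1$ | $K_\gamma=2$ | $K_\gamma=3$ | $K_\gamma\ge4$ |
|---|---|---|---|---|
| BM, Theorem 1 and Corollary 1 | 3 | 3 | 5/3 | not covered |
| BM's estimator, Proposition 1(i) | 5 | 3 | 7/3 | $1+4/K_\gamma$ |
| Exact boundary, Corollary 2 | 7 | 3 | 7/3 | $1+4/K_\gamma$ |

## 5 Conclusion

Under Assumptions 1–3, the condition $\sqrt{NT}\,\Delta\to0$ describes exactly when uniform oracle inference is possible. A grouped regression with slopes covers the entire region, and in several leading cases BM's estimator already reaches the boundary exponent.

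The lower bounds concern uniform validity and do not preclude asymptotic normality at a fixed DGP. We have not determined the minimax rate beyond the boundary. Nor have we settled whether $\sqrt{NT}$-consistency without a common limit law can survive when one effect is scalar and only the cross term in (2) is too large.

# Appendix

## A Proof of Lemma 1

Fix a fold and drop its index. Write $\varphi=\varphi_d^\alpha$, $\psi=\psi_d^\alpha$, and $\rho=(r_\alpha/T)^{1/2}$. Let $\bar H(\alpha)$ be the average of $H(\alpha,\gamma_t)$ over the dates used to form $a_i$.

**Step 1 (Distances).** Let $i^*$ maximize $\|\bar H(\alpha_i)-\varphi(\alpha_i)\|$. This index is $\mathcal F$-measurable, so Chebyshev's inequality gives $\|a_{i^*}-\bar H(\alpha_{i^*})\|=O_P(T^{-1/2})$. Together with Assumption 2, this yields

$$
\max_i\|a_i-\varphi(\alpha_i)\|+\max_i\|\bar H(\alpha_i)-\varphi(\alpha_i)\|=O_P(\rho).
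$$

It therefore suffices to work on the event where this sum is at most $L'\rho$ and the analogous bound holds for dates, with $L'$ fixed but arbitrary. Implicit constants below depend only on $L$, $L'$, and the dimensions. On this event,

$$
\|\alpha_i-\alpha_j\|\le L\|\bar H(\alpha_i)-\bar H(\alpha_j)\|+O(\rho),\qquad \|\alpha_i-\alpha_j\|+\rho\asymp\|a_i-a_j\|+\rho. \tag{A.1}
$$

Define the *width* of a set $I$ of units as the diameter of $\{\alpha_i:i\in I\}$. For every $k$,

$$
\text{the units can be split into at most }k\text{ sets of width }O(k^{-1/p_\alpha}). \tag{A.2}
$$

If $K_\alpha\le K+1$, use a grid on $[-1,1]^{K_\alpha}$. Otherwise, use a grid on a cube of bounded size containing the $\varphi(\alpha_i)$, and apply $\psi$.

By (A.1), if a set of units admits a split into $k$ parts of width at most $\epsilon$, its farthest-point split has widths $O(\epsilon+\rho)$. Hence cells have width $O(\omega^{-1/p_\alpha}+\rho)$, and unit clusters have width $O(\omega^2R_\alpha^{1/2})$. Likewise, date clusters have width $O(\omega^2R_\gamma^{1/2})$.

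**Step 2 (A dichotomy).** We show that every unit cluster has at least one of the following properties:

(a) Its width is $O(\omega^2S_\alpha^{1/2})$.

(b) For a member $j$ and a matrix $Q$ of bounded norm, all members satisfy $\alpha_i-\alpha_j=Q(a_i-a_j)+O(\omega^4R_\alpha+\rho)$.

If $\rho$ exceeds a fixed small constant, (a) is trivial. Otherwise, in large samples, the Jacobian of $\bar H$ varies by at most $1/(8L)$ in operator norm over the convex hull of the $\alpha_i$ in any cell. Fix a cell, and let $A$ be the Jacobian at one of its points.

Suppose first that $\|Ax\|\ge\|x\|/(4L)$ for all $x$. At any member $j$ of the cell, the Jacobian $A_j$ then has a left inverse $Q$ of operator norm at most $8L$. Within the cluster of $j$, Taylor's theorem gives $a_i-a_j=A_j(\alpha_i-\alpha_j)+O(\omega^4R_\alpha+\rho)$. This proves (b).

Otherwise, some unit vector $x_0$ has $\|Ax_0\|<1/(4L)$. Let $\perp$ denote projection on its orthogonal complement. For $i,j$ in the cell and $x=\alpha_i-\alpha_j$, (A.1) gives

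$$
\|x\|\le L\|Ax\|+\tfrac18\|x\|+O(\rho)\le\tfrac38\|x\|+O(\|x^\perp\|+\rho).
$$

Thus $\|x\|=O(\|x^\perp\|+\rho)$. The points $\alpha_i^\perp$ lie in a bounded subset of a space of dimension $K_\alpha-1$. A grid on that set, or (A.2) if $K_\alpha>K+2$, splits the cell into at most $k$ parts of width $O(k^{-1/q_\alpha}+\rho)$. Taking $k=\lfloor N/\omega^2\rfloor$ proves (a).

**Step 3 (Residuals).** Fix a coordinate $h_k$. Choose a representative $s(t)$ for each date cluster, and put $\Gamma_t(\alpha)=h_k(\alpha,\gamma_t)-h_k(\alpha,\gamma_{s(t)})$. Its Hessian is $O(1)$, and its gradient is $O(\min\{1,\omega^2R_\gamma^{1/2}\})$.

Let $\Gamma$ be the matrix of the $\Gamma_t(\alpha_i)$. The projection $M^\gamma$ annihilates vectors that are constant within date clusters. Therefore $\|\Pi H_k\|=\|\Pi\Gamma\|\le\|M^\alpha\Gamma\|$.

In a cluster satisfying (a), with $j$ any member,

$$
\Gamma_t(\alpha_i)=\Gamma_t(\alpha_j)+O\big(\omega^4(S_\alpha R_\gamma)^{1/2}\big).
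$$

In a cluster satisfying (b),

$$
\Gamma_t(\alpha_i)=\Gamma_t(\alpha_j)+\nabla\Gamma_t(\alpha_j)^\top Q(a_i-a_j)+O\big(\omega^4R_\alpha+\omega^2\rho R_\gamma^{1/2}\big).
$$

The projection $M^\alpha$ removes everything except the remainders. Since $\rho^2\le S_\alpha$, we obtain $\|\Pi H_k\|^2/(NT)=O(\omega^8(R_\alpha^2+S_\alpha R_\gamma))$. Interchanging units and dates gives the other term in (2). ∎

## B Proof of Theorem 1

The following expansion is the usual cross-fitting argument, as in BM, stated for general projections. Let $F_d$ be the matrix of the $f(\alpha_i,\gamma_t)$ in fold $d$.

**Lemma 2.** *Consider an admissible sequence and an estimator of the form (3). Suppose that $M_d^\alpha$ and $M_d^\gamma$ are orthogonal projections computed from data outside fold $d$. Suppose that their null spaces have dimensions bounded by nonrandom sequences that are $o(N)$ and $o(T)$, and that $\mathcal E=o_P(1)$. Then*

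$$
\sqrt{NT}(\widehat\beta-\beta)=(\Sigma_U^{-1}+o_P(1))\Big(\frac1{\sqrt{NT}}\sum_{i,t}u_{it}v_{it}+\sqrt{NT}\,\mathcal B+o_P(1)\Big),
$$

*where $\mathcal B_k=(NT)^{-1}\sum_d\langle\Pi_dH_{dk},\Pi_dF_d\rangle=O(\mathcal E)$. If $\sqrt{NT}\,\mathcal E=o_P(1)$, then (4) holds.*

*Proof.* Fix a fold, with error matrices $U_k$ and $V$. Condition on $\mathcal F$ and on the errors outside the fold, so that $\Pi$ is fixed. Its contribution to the score is

$$
\langle\Pi X_k,F+V\rangle=\langle U_k,V\rangle+\langle\Pi H_k,\Pi F\rangle+\langle\Pi H_k,V\rangle+\langle U_k,\Pi F\rangle-\langle(I-\Pi)U_k,V\rangle .
$$

Since $F=H_{K+1}-\sum_k\beta_kH_k$, the third and fourth terms have conditional second moments $O(NT\mathcal E)=o_P(NT)$.

The conditional mean of $\|(I-\Pi)U_k\|^2$ is $O(\operatorname{tr}(I-\Pi))=o(NT)$. Conditioning also on the $U_k$ shows that the last term is $o_P(\sqrt{NT})$.

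The same bounds give $\|\Pi X_k-U_k\|^2=o_P(NT)$. By the Cauchy–Schwarz inequality, the normalized Gram matrix of the transformed regressors converges to $\Sigma_U$. This proves the expansion.

Finally, given $\mathcal F$, the vectors $u_{it}v_{it}$ are independent and centered, with bounded $(2+\delta_0)$-th moments. Lyapunov's theorem gives the limit $\mathcal N(0,\Omega)$ for their normalized sum. ∎

For $\widehat\beta^{\rm SL}$, the null spaces have dimensions at most $(K+2)N/\omega$ and $(K+2)T/\omega$. Theorem 1 follows from Lemmas 1 and 2. ∎

## C On Theorem 2

### C.1 Notation

The assumptions are symmetric in units and dates, so at each sample size we may assume $R_\alpha\le R_\gamma$. Fix integers $J,m\ge1$ and a number $\theta>0$. Put

$$
\lambda=\theta/\sqrt{NT},\qquad \epsilon=2^{-J}/(4Jm),\qquad e=(1,0,\dots,0,1)^\top\in\mathbb R^{K+1}.
$$

There are $JmN$ unit *types* $j$, divided into $J$ equal *blocks*, and $g(j)$ is the block of $j$. There are $mT$ date types $c$. Units and dates draw their types $j(i)$ and $c(t)$ uniformly and independently.

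Let $\sigma=(s_j,\xi_{gc})$ be an array of signs. For vectors $\bar a_j,\bar b_c$ that do not depend on $\sigma$, consider the laws

$$
\begin{aligned}
P_\sigma:&\quad z_{it}=\bar a_{j(i)}+\bar b_{c(t)}+\sqrt\lambda\,s_{j(i)}\,\xi_{g(j(i)),c(t)}\,e+\mathcal N(0,I),\\
P_0:&\quad z_{it}=\bar a_{j(i)}+\bar b_{c(t)}+\mathcal N(0,I+\lambda ee^\top),
\end{aligned}
$$

with noise independent across observations. Let $\bar P$ be the uniform mixture of the $P_\sigma$.

Under $P_\sigma$, the errors are standard normal and $\beta=0$. Under $P_0$, the noise has the form required by (1), with

$$
\beta=\Big(\frac{\lambda}{1+\lambda},0,\dots,0\Big)^\top,\qquad \operatorname{Var}(u_{it})=\operatorname{diag}(1+\lambda,1,\dots,1),\qquad \operatorname{Var}(v_{it})=\frac{1+2\lambda}{1+\lambda}.
$$

As $\lambda\to0$, both cases give $\Sigma_U=\Omega=I_K$. Lemma 3 below realizes these laws by admissible DGPs, and Lemma 4 bounds the total variation distance between $\bar P$ and $P_0$.

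### C.2 Proof of Theorem 2

**(i)** Pass to a subsequence on which $\sqrt{NT}\,\Delta$ is bounded away from zero. At the other sample sizes, use the DGP with zero effects, $H=0$, and standard normal errors. Take $J=1$ and fix $m$. By (5), Lemma 3 applies for every sufficiently small fixed $\theta$.

Suppose the estimator has limit $\Lambda$ along every sequence in the theorem. We may select the worst $\sigma$ at each sample size, so the convergence is uniform in $\sigma$. Thus $\sqrt{NT}\,\widehat\beta_1$ converges to $\Lambda$ under $\bar P$, and to $\Lambda$ shifted by $\theta$ under $P_0$.

Total variation is lower semicontinuous under weak convergence. Lemma 4 therefore gives, for all $x$,

$$
\Lambda((x,x+\theta])\le3\theta/\sqrt m+18\theta^2 .
$$

Cover an interval $(x,x+1]$ by $\lceil1/\theta\rceil$ such intervals. Letting $\theta\to0$ and then $m\to\infty$ shows that it has mass zero. This is impossible for a probability law.

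**(ii)** Fix $J$, and take $m=J$ and $\theta=J^{1/4}/20$. Under either hypothesis, Lemma 3 applies in all large samples. Lemma 4 then gives $\mathrm{TV}(\bar P,P_0)\le1/4$ eventually.

The values of $\sqrt{NT}\beta_1$ under the two laws differ by at least $\theta/2$. Hence, under $P_0$ or some $P_\sigma$,

$$
\Pr\big(\sqrt{NT}\,|\widehat\beta_1-\beta_1|\ge J^{1/4}/80\big)\ge3/8 .
$$

The constants in Lemma 3 do not depend on $J$ or $m$. Letting $J\to\infty$ slowly enough produces the required admissible sequence. ∎

### C.3 Auxiliary lemmas

**Lemma 3.** *There is $c_0\in(0,1)$, depending only on the dimensions, with the following property. Suppose that either*

*(a) $\lambda\le c_0\epsilon^4R_\alpha^2$, or*

*(b) $\lambda\le c_0\epsilon^4S_\alpha R_\gamma$, and $K_\alpha\ge2$ or $J=1$.*

*Then, for suitable $\bar a_j$ and $\bar b_c$, the laws $P_0$ and $P_\sigma$ arise from model (1) with i.i.d. effects. Assumptions 1–2 hold uniformly in $\sigma$, $J$, and $m$.*

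*Proof.* Write $\rho=(r_\alpha/T)^{1/2}$. We assign a point $\alpha^j$ to each unit type. We also choose linear maps $\pi,\pi_0:\mathbb R^{K_\alpha}\to\mathbb R^{K+1}$ that retain some coordinates and pad with zeros. They will satisfy

$$
\bar a_j:=\pi\alpha^j\text{ is free of }\sigma,\qquad\|(\pi-\pi_0)\alpha^j\|\le\rho,\qquad\|\pi_0(\alpha^j-\alpha^l)\|\ge\tfrac13\|\alpha^j-\alpha^l\|. \tag{C.1}
$$

Date types receive points $\gamma^c$ and maps $\pi',\pi_0'$ with the analogous properties.

For any $q\ge1$, there are points $\zeta_j\in[0,1]^q$, one per unit type, with two properties. They are at least $\epsilon N^{-1/q}$ apart, and their first coordinate lies in $I_g=[(2g-1)/(2J),\,g/J]$ for types in block $g$. To obtain them, place a grid with $\lceil(mN)^{1/q}\rceil$ points per side in each box $I_g\times[0,1]^{q-1}$.

*Step 1: a separating layout.* Give each type a label in $\{1,\dots,2^J\}$. For unit types it encodes $(g(j),s_j)$, and for date types it encodes $(\xi_{1c},\dots,\xi_{Jc})$.

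- If $R_\alpha=N^{-2/p_\alpha}$, take $q=p_\alpha$ and $\alpha^j=(\zeta_j,0,\dots,0)$. Let $\pi=\pi_0$ retain the first $q$ coordinates.
- Otherwise $R_\alpha=\rho^2$. Take $\alpha^j=(2^{-J}\rho\cdot\text{label},0,\dots,0)$ and $\pi=0$. Let $\pi_0$ retain the first coordinate.

In both cases (C.1) holds. Two types are at least $\epsilon R_\alpha^{1/2}$ apart unless they share both their point and their label. The same construction, with a plain grid, separates date types by $\epsilon R_\gamma^{1/2}$.

*Step 2: a hiding layout.* Let $\tau=\epsilon S_\alpha^{1/2}$.

- If $S_\alpha=N^{-2/q_\alpha}$, then $K_\alpha\ge2$. Take $q=q_\alpha$ and $\alpha^j=(\zeta_j,0,\dots,0,\tau s_j)$. Let $\pi=\pi_0$ retain the first $q$ coordinates. For $j\ne l$, we have $\|\alpha^j-\alpha^l\|\le\|\zeta_j-\zeta_l\|+2\tau\le3\|\zeta_j-\zeta_l\|$.
- If $S_\alpha=\rho^2$ and $K_\alpha\ge2$, take $\alpha^j=(g(j)/J,0,\dots,0,\tau s_j)$. Let $\pi$ retain the first coordinate, and let $\pi_0$ retain the first and the last.
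- If $K_\alpha=J=1$, take $\alpha^j=\tau s_j$ and $\pi=0$. Let $\pi_0$ retain the only coordinate.

Again (C.1) holds in each case.

*Step 3: the perturbation.* We construct a smooth function $\Xi$ with $\Xi(\alpha^j,\gamma^c)=\sqrt\lambda\,s_j\xi_{g(j),c}$.

In case (a), use the separating layout on both sides and put $\delta=\epsilon R_\alpha^{1/2}$. Distinct points $(\alpha^j,\gamma^c)$ are at least $\delta$ apart, and coinciding points require the same value. Place a rescaled smooth bump of radius $\delta/2$, with the required height, at each distinct point. The derivatives of order at most two are $O(\sqrt\lambda/\delta^2)$.

In case (b), use the hiding layout for units and the separating layout for dates. Put $\delta=\epsilon R_\gamma^{1/2}$, so that $\tau\le\delta\le1/J$. Define

$$
\Xi(\alpha,\gamma)=\frac{\sqrt\lambda\,\delta}{\tau}\,\chi\Big(\frac{\alpha_{K_\alpha}}{\delta}\Big)\sum_{g=1}^J\chi_g(\alpha_1)\,\Gamma_g(\gamma),
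$$

where subscripts on $\alpha$ denote coordinates. The factors are as follows.

- $\chi$ is a fixed smooth function of compact support, with $\chi(x)=x$ on $[-1,1]$.
- The $\chi_g$ are smooth cutoffs with disjoint supports, equal to one on $I_g$. If $J=1$, take $\chi_1\equiv1$.
- $\Gamma_g$ is a sum of bumps of radius $\delta/2$, with $\Gamma_g(\gamma^c)=\xi_{gc}$.

Each factor has $\ell$-th derivatives $O(\delta^{-\ell})$, and at most one summand is nonzero at any point. Thus the derivatives of $\Xi$ of order at most two are $O(\sqrt\lambda/(\tau\delta))$.

For small $c_0$, in both cases, all these derivatives are at most one and $\|\nabla\Xi\|\le1/10$.

*Step 4: admissibility.* Set $H(\alpha,\gamma)=\pi\alpha+\pi'\gamma+\Xi(\alpha,\gamma)e$ for $P_\sigma$. For $P_0$, fix any signs and replace $\Xi$ by zero. Assumption 1 holds. For Assumption 2, define

$$
\varphi^\alpha(\alpha)=\mathbb E[H(\alpha,\gamma_1)]+(\pi_0-\pi)\alpha .
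$$

This map is Lipschitz. By (C.1),

$$
\|\varphi^\alpha(\alpha^j)-\varphi^\alpha(\alpha^l)\|\ge\Big(\frac13-\frac{\sqrt2}{10}\Big)\|\alpha^j-\alpha^l\|\ge\frac16\|\alpha^j-\alpha^l\| .
$$

Its inverse on the support extends to a 6-Lipschitz map on $\mathbb R^{K+1}$ by Kirszbraun's theorem.

Given $\alpha_i$, the $z_{it}$ are i.i.d. and uniformly sub-Gaussian. A union bound and (C.1) give $\max_i\|a_i^d-\varphi^\alpha(\alpha_i)\|=O_P(\sqrt{\log N/T})+O(\rho)=O_P(\rho)$. The argument for dates is identical. ∎

**Lemma 4.** *For fixed $J$, $m$, and $\theta$ with $\theta^2\le J/72$,*

$$
\limsup\mathrm{TV}(\bar P,P_0)\le3\theta/\sqrt m+18\theta^2/\sqrt J .
$$

*Proof.* Revealing the types can only increase the distance, and they have the same law under $\bar P$ and $P_0$. Let $n_j$ and $n_c'$ count the units and dates of each type. Put

$$
V_g=\sum_{j:\,g(j)=g}n_j^2,\qquad V=\sum_gV_g,\qquad V'=\sum_c(n_c')^2 .
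$$

The quantity $V-N$ counts ordered pairs of distinct units that share a type. Its mean is at most $N/(Jm)$. Its variance is $O(N)$, because the indicators of distinct unordered pairs are pairwise independent. Also, $V_g$ is at most the number of units in block $g$ plus $V-N$. Arguing similarly for dates, with probability tending to one,

$$
V\le(1+2/m)N,\qquad V'\le(1+2/m)T,\qquad\max_gV_g\le3N/J. \tag{C.2}
$$

Condition on types satisfying (C.2), and subtract $\bar a_{j(i)}+\bar b_{c(t)}$. The components orthogonal to $e$ are independent standard normal noise under both laws. With $\mu=2\lambda$, the component along $e/\sqrt2$ is $\sqrt\mu\,s_j\xi_{gc}+\mathcal N(0,1)$ under $P_\sigma$, and $\mathcal N(0,1+\mu)$ under $P_0$.

Let $\phi$ and $\phi_\mu$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+\mu)$. Put $w=\mu^2/(1+2\mu)$ and $\nu=\mu(1+\mu)/(1+2\mu)$, so that $\nu^2=w+w^2\le\mu^2$. For signs $s,s'$, a Gaussian integral gives

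$$
\int\frac{\phi(x-\sqrt\mu s)\,\phi(x-\sqrt\mu s')}{\phi_\mu(x)}\,dx=(1+w)^{1/2}e^{-w}e^{\nu ss'}\le e^{-w/2+\nu ss'} .
$$

Average over two independent copies of $\sigma$, whose entrywise product is again a uniform array of signs. The conditional chi-squared divergence satisfies

$$
1+\chi^2\le e^{-NTw/2}\prod_{g=1}^J\mathbb E\exp\Big(\nu Z_g\sum_cn_c'\xi_{gc}\Big),\qquad Z_g=\sum_{j:\,g(j)=g}n_js_j .
$$

Let $x_g=\nu^2V_gV'$. By (C.2), $x_g\le36\theta^2/J\le1/2$. Let $Z$ be an independent standard normal variable. Applying $\cosh x\le e^{x^2/2}$ twice, the $g$-th expectation is at most

$$
\mathbb E\,e^{\nu^2V'Z_g^2/2}=\mathbb E\,e^{\nu\sqrt{V'}Z_gZ}\le\mathbb E\,e^{x_gZ^2/2}=(1-x_g)^{-1/2}\le e^{(x_g+x_g^2)/2}.
$$

Consequently,

$$
\log(1+\chi^2)\le\frac w2(VV'-NT)+\frac{w^2}{2}VV'+\frac12\sum_gx_g^2\le\frac{16\theta^2}{m}+o(1)+\frac{648\,\theta^4}{J}.
$$

The Kullback–Leibler divergence is at most $\log(1+\chi^2)$, so Pinsker's inequality completes the proof. ∎

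**Quadratic heterogeneity.** Suppose $K_\alpha,K_\gamma\ge K+2$ and $J=1$. Use the hiding layout on both sides, with scales $\tau=\epsilon R_\alpha^{1/2}$ and $\tau'=\epsilon R_\gamma^{1/2}$. Take $\Xi=\sqrt\lambda\,\alpha_{K_\alpha}\gamma_{K_\gamma}/(\tau\tau')$. Step 4 applies whenever $\lambda\le c_0\epsilon^4R_\alpha R_\gamma$. By (5), the proof of Theorem 2(i) then uses only polynomials $H$ of degree at most two.

## D Proof of Proposition 1

**(i)** Work on the event of Appendix A, Step 1, and write $j\sim i$ for units in the same cluster. An entry of $\Pi H_k$ is the average, over $j\sim i$ and $s\sim t$, of

$$
h_k(\alpha_i,\gamma_t)-h_k(\alpha_j,\gamma_t)-h_k(\alpha_i,\gamma_s)+h_k(\alpha_j,\gamma_s)=O(\|\alpha_i-\alpha_j\|\,\|\gamma_t-\gamma_s\|).
$$

By Jensen's inequality,

$$
\frac{\|\Pi H_k\|^2}{N_dT_d}\lesssim\Big(\frac1{N_d}\sum_i\operatorname*{avg}_{j\sim i}\|\alpha_i-\alpha_j\|^2\Big)\Big(\frac1{T_d}\sum_t\operatorname*{avg}_{s\sim t}\|\gamma_t-\gamma_s\|^2\Big).
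$$

With $a_i$ in place of $\alpha_i$, the first factor equals twice the normalized k-means objective. That objective is $O(B_\alpha^d(G)+\rho^2)$, as seen by using the optimal partition of the $\alpha_i$ and the images of its centers under $\varphi$. By (A.1), the first factor is also $O(B_\alpha^d(G)+\rho^2)$. The second factor is bounded in the same way, and Lemma 2 applies.

For the last assertion, (A.2) gives $B_\alpha^d(\lceil N/\omega\rceil)=O(\omega^2R_\alpha)$, and similarly for dates.

**(ii)** Take $\beta=0$, standard normal errors, $\gamma_t=t/T$, and i.i.d. $\alpha_i=\pm T^{-1/2}$ with equal probabilities. Let $h_1=h_2=(1+\alpha)(1+\gamma)$. This sequence is admissible, with $\varphi_d^\alpha$ and $\varphi_d^\gamma$ the affine maps given by the conditional means of the averages.

Write $\boldsymbol\alpha$ and $\boldsymbol\gamma$ for the vectors of effects in a fold. Lemma 2 applies with $\mathcal E=O(1/T)$ and

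$$
\mathcal B=\frac1{NT}\sum_d\|M_d^\alpha\boldsymbol\alpha\|^2\,\|M_d^\gamma\boldsymbol\gamma\|^2 .
$$

At most one date in each cluster lies at distance less than $1/(2T)$ from the cluster mean. Hence $\|M_d^\gamma\boldsymbol\gamma\|^2\ge(T_d-C)/(4T^2)$.

Given the data outside the fold, the $\alpha_i$ are independent. The sufficient statistic for each is its sign, multiplied by a number at most $\sqrt8$, plus standard normal noise. Its expected posterior variance is therefore at least $c_1/T$, for an absolute constant $c_1>0$.

The diagonal of $I-M_d^\alpha$ is nonnegative and sums to at most $G$, and each posterior variance is at most $1/T$. It follows that

$$
\mathbb E\|M_d^\alpha\boldsymbol\alpha\|^2\ge(c_1N_d-G)/T .
$$

Since also $\|M_d^\alpha\boldsymbol\alpha\|^2\le N/T$, we have $\mathcal B\gtrsim T^{-3}$ with probability bounded away from zero. Finally, $\sqrt{NT}\,T^{-3}\to\infty$. ∎

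## E Proof of Proposition 2

Restrict attention to sample sizes at which $\sqrt{NT}(R^\circ)^2$ is bounded away from zero. We construct exactly injective laws that satisfy the bound of Lemma 4 whenever $\lambda\le c_0\epsilon^4(R^\circ)^2$. The argument of Appendix C.2 then applies.

If $R^\circ$ exceeded both $N^{-2/K_\alpha}$ and $T^{-2/K_\gamma}$, we would have $(R^\circ)^2\le1/(NT)$, which is eventually impossible. By symmetry, assume $R^\circ\le T^{-2/K_\gamma}$, and place the date types on the grid of Lemma 3.

Let $\pi$ and $\pi'$ retain all coordinates. Any function $H=\pi\alpha+\pi'\gamma+\Xi e$ with $\|\nabla\Xi\|\le1/10$ is then exactly injective. If also $R^\circ\le N^{-2/K_\alpha}$, place the unit types on their grid, and use case (a) of Lemma 3 with $\delta=\epsilon(R^\circ)^{1/2}$.

It remains to treat the case $R^\circ\le1/(T\log N)$. We hide the signs by moment matching, in the spirit of Cai and Low (2011). Put $n=\lceil2\log_2N\rceil$ and $\eta=\frac14(nT)^{-1/2}$. Draw $k_i\sim\mathrm{Binomial}(n,1/2)$ and a uniform block $g_i\in\{1,\dots,J\}$, all independently, and set

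$$
\alpha_i=\big(\eta(k_i+g_i/J),0,\dots,0\big),\qquad s_i=(-1)^{k_i}.
$$

For large $N$, we have $n\le4\log N\le4T$. The support therefore lies in the cube, and its points are at least $\eta/J\ge\epsilon(R^\circ)^{1/2}$ apart. The bump construction gives $\Xi(\alpha_i,\gamma_t)=\sqrt\lambda\,s_i\xi_{g_i,c(t)}$. Let $\bar P$ be the mixture over $\xi$. Let $P_0$ have the same law of the effects, $\Xi=0$, and the errors of Appendix C.1.

Define $\bar P'$ like $\bar P$, but replace $k_i$ by an independent copy in the additive term $\pi\alpha_i$. Under $\bar P'$, the $s_i$ are independent fair signs and are independent of the additive terms. The proof of Lemma 4 thus applies to $\bar P'$ and $P_0$, with each unit its own type.

To compare $\bar P$ and $\bar P'$, condition on the blocks, the date types, $\xi$, and the $s_i$. Units are then independent. The integer entering $\pi\alpha_i$ has probabilities $2^{-n}\binom nk(1+s_i(-1)^k)$ under $\bar P$, and $2^{-n}\binom nk$ under $\bar P'$. It only shifts one standard normal coordinate of the unit's data, by $\eta\sqrt T\,k$. The distance for one unit is therefore at most

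$$
2^{-n}\Big\|\sum_{k=0}^n(-1)^k\binom nk\phi(\cdot-\eta\sqrt T\,k)\Big\|_1\le2^{-n}(\eta\sqrt T)^n\|\phi^{(n)}\|_1\le2^{-n}n^{-n/2}\sqrt{n!}\le N^{-2}.
$$

Here we wrote the finite difference as an $n$-fold integral of $\phi^{(n)}$, and used that the $n$-th Hermite polynomial has second moment $n!$. Hence $\mathrm{TV}(\bar P,\bar P')\le1/N$. ∎

## F Proof of Corollary 2

We apply Corollary 1 and (5). Both $R_\alpha$ and $R_\gamma$ are bounded by negative powers of $T$.

**(i) and (ii).** If $K_\gamma\le2$, then $R_\gamma=\max\{\log T/N,\,T^{-2/K_\gamma}\}\le R_\alpha$. Thus $\Delta\asymp R_\gamma^2+S_\gamma R_\alpha$.

The terms containing $\log T/N$ are $o((NT)^{-1/2})$. When $K_\gamma=2$, the remaining part of $S_\gamma R_\alpha$ is at most $T^{-2}\le R_\gamma^2$. The condition therefore reduces to $\sqrt{NT}\,T^{-4/K_\gamma}\to0$.

**(iii).** Here $R_\alpha=S_\alpha=\log N/T$. If $p_\gamma\ge3$, then eventually $R_\alpha\le R_\gamma$. If $p_\gamma=2$, then $S_\gamma=R_\gamma$. In both cases $\Delta\asymp R_\alpha R_\gamma$, and the condition reduces to $\sqrt{NT}\,T^{-1-2/p_\gamma}\log N\to0$.

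**(iv).** If the minimum is at least four, then $\Delta\ge\min(R_\alpha,R_\gamma)^2\gtrsim1/N$. If $K+1\le3$, then $\Delta\le2R_\alpha R_\gamma\lesssim N^{-4/3}$.

If $K_\alpha\le3$, then $R_\alpha^2\lesssim N^{-4/3}$ and $S_\alpha R_\gamma\lesssim R_\gamma\log N/N=o(1/N)$. The case $K_\gamma\le3$ is symmetric. ∎
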